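# Square-Root Laws for Anchor Models: Near-Tight Round Complexity of Column-Stochastic Local SGD on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlap-Local-SGD alternates gradient steps with column-stochastic mixing between trained models and an anchor model. Its authors suggested that other such matrices could be used, and that a stronger pullback might allow a larger base learning rate. We determine how much these two changes can gain.

Consider $m\ge2$ workers with exact gradients and convex $L$-smooth objectives whose average is $\mu$-strongly convex. Each worker takes $\tau$ steps per round with base learning rate $4/L\le\gamma\le1/(100\mu)$. Let
$$\Lambda=\sqrt{\gamma/L}\,\min\{\tau,\max\{1,\sqrt{\gamma L/m}\}\}.$$
When $\Lambda\le1/\sqrt{\mu L}$, the optimal worst-case number of rounds to reach a small relative error $\varepsilon$ is $\log(1/\varepsilon)/(\mu\Lambda)$, up to factors logarithmic in $L/\mu$. These factors disappear when $\tau=1$ or $m\ge(\gamma L)^2$. The lower bound allows any number of anchors and adaptively chosen matrices. One of our two algorithms uses fixed weights, fully overlaps communication, and also has a guarantee for stochastic, weakly convex objectives.

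## 1. Introduction

Local SGD saves communication by letting each worker take $\tau$ gradient steps between synchronizations. Wang, Liang and Joshi [1] also hide the remaining communication. In their Overlap-Local-SGD, a worker moves a fraction $\alpha$ of the way toward a stale anchor while the next anchor is averaged in the background. Their analysis tracks a virtual model that moves with effective learning rate $(1-\alpha)\gamma$, which they require to be at most $1/L$.

Two remarks in [1] suggest that this can be improved. The first is that other column-stochastic mixing matrices can be designed. The second, made alongside the experiments, is that a stronger pullback may permit a larger base learning rate $\gamma$.

For the original matrix, the second idea gains at most a constant. On $Lx^2/2$, a round multiplies the model by $\alpha+(1-\alpha)(1-\gamma L)^\tau$, so stability forces $(1-\alpha)\gamma\le2/L$.

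In this paper, we show that the two ideas together give a polynomial gain, and we find its limit. Define
$$\tau_\star=\max\Big\{1,\sqrt{\gamma L/m}\Big\},\qquad \Lambda=\sqrt{\gamma/L}\,\min\{\tau,\tau_\star\}.\tag{1}$$
In the strongly convex, exact-gradient setting and parameter range of the abstract, $\Lambda$ is the best worst-case effective learning rate per round, up to logarithms. This formula contains two laws.

- **A useful step is worth $\sqrt{\gamma/L}$.** Averaging with anchors can stabilize steps far longer than $2/L$, but the resulting speedup is only the square root of $\gamma L$.
- **Only about $\tau_\star$ steps per round are useful.** With nonnegative weights, a worker can correct its drift only through its own $1/m$ share of the average. Once $m\ge(\gamma L)^2$, any number of local steps improves the worst-case rate by at most a constant factor.

Section 2 defines the class of schemes and gives two algorithms. Section 4 states the bounds, and the appendices prove them.

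## 2. Proposed Algorithms

**Preliminaries.** The workers minimize $F=\frac1m\sum_iF_i$ from a common point $x_0$, and $\Delta=F(x_0)-F_{\inf}$. Worker $i$ can compute stochastic gradients $g_i$ of $F_i$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

**Matrix-Form Update Rule.** The algorithm of [1] has the form $\mathbf X_{k+1}=[\mathbf X_k-\gamma\mathbf G_k]\mathbf W_k$. The columns of $\mathbf X_k$ are the trained and anchor models, and $\mathbf W_k$ is column-stochastic. We consider the following general version.

In a *column-stochastic scheme*, each node stores any finite number of vectors, all initialized at $x_0$. A round proceeds as follows.

1. Node $i$ takes at most $\tau$ steps, each replacing one of its vectors $v$ by $v-\gamma g_i(v)$.
2. Before and after each step, it may replace its vectors by convex combinations of its own vectors.
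3. At the end of the round, every vector may be replaced by a convex combination of the vectors on all nodes.

A point is *reachable in $R$ rounds* if some choice of weights produces it. Smaller learning rates are included, because a shorter step is a convex combination of $v$ and $v-\gamma g_i(v)$. Overlapped communication is also included, because a message in transit is a stored vector that remains unused for one round.

**Algorithm A: Shared Anchors.** Fix a small $\theta>0$ and put $\delta=10\theta^2/(1-2\theta)$. In round $k=0,1,\dots$, each worker takes $\tau$ steps from the common model $x_k$, returns to $x_k$ after each step, and averages the results. Call this average $T_k^{(i)}$. Starting from $u_{-1}=z_{-1}=w_{-1}=x_0$, the round ends with
$$
\begin{aligned}
u_k&=(1-\theta-\delta)u_{k-1}+\theta z_{k-1}+\delta w_{k-1},\\
z_k&=\delta u_{k-1}+(1-\theta)z_{k-1}+(\theta-\delta)w_{k-1},\\
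x_{k+1}&=(1-\theta)u_k+\theta z_k,\\
w_k&=\frac1{2m}\sum_iT_k^{(i)}+\Big(\frac{1-\theta}2-\delta\Big)u_{k-1}+\frac\theta2z_{k-1}+\delta w_{k-1}.
\end{aligned}\tag{2}
$$
For $\theta\le1/200$, every line is a convex combination. Only $w_k$ needs communication, and it is first used at the end of round $k+1$. Its all-reduce therefore runs in the background, as in [1].

**Algorithm B: Private Anchors.** This algorithm exploits local steps when there are few workers. It uses exact gradients and a parameter $\theta\le1/\sqrt m$. Write $\mathsf T_i(x)=x-\gamma\nabla F_i(x)$. The first round sets two anchors on each node to $Y_i=Z_i=\mathsf T_i(x_0)$. Each later round has three parts.

1. Put $X_i=(Y_i+\theta Z_i)/(1+\theta)$. One all-reduce gives the average $\bar X$ and
$$w_i=\frac{\bar X-\theta^2X_i}{1-\theta^2}.$$
This is a convex combination of the $X_j$ precisely because $\theta^2\le1/m$.

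2. Node $i$ approximately solves
$$x=(1-\theta^2)w_i+\theta^2\mathsf T_i(x).\tag{3}$$
The right side is a gradient step followed by a pullback toward $w_i$. It is also a gradient step of size one on
$$\phi_i(x)=\tfrac{1-\theta^2}2\|x-w_i\|^2+\theta^2\gamma F_i(x).$$
The node runs $\tau-1$ iterations of the one-node, one-step version of Algorithm A on $\phi_i$. It starts from $\bar X$ and uses base learning rate $1$ and parameter $\frac1{200}(1+\theta^2\gamma L)^{-1/2}$. Its last step applies $\mathsf T_i$ to the result, giving $T_i$.

3. Set $Z_i\leftarrow(1-\theta)Z_i+\theta T_i$, and then $Y_i\leftarrow(1-\theta)Y_i+\theta Z_i$.

After each epoch of $S=\lceil C_0/(\theta\gamma\mu)\rceil$ such rounds, both anchors are replaced by their averages over the epoch. Here $C_0$ is a large absolute constant. The output is $\frac1m\sum_iY_i$ at the latest replacement, or at initialization if no epoch has finished.

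Algorithm B blocks on communication. If messages arrive one round late, it can be run on alternate rounds at a cost of a factor of two.

## 3. Related Works

**Anchors and local steps.** Pullback toward an anchor goes back to EASGD [2] and is analyzed in [1, 3]. Recent overlapped methods include [4, 5]. Lower bounds for Local SGD itself appear in [6–8], and they concern a specific averaging rule.

For general span-based methods, the optimal number of rounds has order $\sqrt{L/\mu}\log(1/\varepsilon)$ [9]. Extrapolation [10] attains this with step size $1/L$. So do control variates when each $F_i$ is strongly convex [11]. Both use negative weights. Our lower bound covers all nonnegative mixing rules and exceeds that of [9] when $\Lambda$ is sufficiently smaller than $1/\sqrt{\mu L}$.

**Averaging and long steps.** Nesterov's strongly convex method [10] can be written using convex combinations and steps of size $1/\mu$. The single-worker endpoint $\gamma\asymp1/\mu$ of our upper bound is therefore classical, and Algorithm A adapts that coupling.

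Flammarion and Bach [12] relate averaging to acceleration on quadratics. Luner and Grimmer [13] show that averaging the iterates of short-step gradient descent does not improve its worst case. Step-size schedules alone give partial acceleration [14], whose rate is sharp among predetermined schedules [15].

The closest precursor of our first law is in control theory. Dmitrishin et al. [16] show that an optimal, positively weighted combination of $n$ past iterates of a scalar map locally stabilizes negative multipliers of size $\cot^2\frac{\pi}{2(n+1)}$.

**Borrowed techniques.** Lemma 1 combines the Bernstein–Walsh argument with the inequality $|p(s)|\le p(|s|)$, whose potential-theoretic content is described in [17]. Replacing a worker's own share of the average, as in (3), comes from DAve-RPG [18]. We add two averaging layers and use steps beyond $2/L$. The Moreau-envelope analysis follows [19, 20], and restarting from an average follows [21].

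## 4. Convergence Analysis

We use the assumptions of [1] and one additional assumption.

1. Each $F_i$ is $L$-smooth, and $F$ is bounded below.
2. Stochastic gradients are unbiased and use independent samples.
3. Their variance is at most $\sigma^2$.
4. For all $x$, $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\kappa^2$.
5. Each $F_i$ is convex, and $F$ is $\mu$-strongly convex.

Put $\ell=1$ if $m\ge(\gamma L)^2$, and $\ell=\log(2\min\{m,\gamma L\})$ otherwise.

**Theorem 1 (Lower bound).** *Let $m\ge2$, $\tau,R\ge1$, $\Delta>0$ and $4/L\le\gamma\le1/(100\mu)$. For each inequality below, there is a finite-dimensional problem with exact gradients, satisfying Assumptions 1 and 5, on which every point $v$ reachable in $R$ rounds obeys it.*

*(a) With identical quadratic objectives,*
$$F(v)-F_{\inf}\ge\Delta\exp\big(-5\mu\tau\sqrt{\gamma/L}\,R\big).$$

*(b) With Assumption 4 holding for a constant $\kappa=\kappa(m,L,\mu,\gamma,\Delta)$ that is independent of $\tau$ and $R$,*
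$$F(v)-F_{\inf}\ge\tfrac14\Delta\exp\big(-C\ell\mu\tau_\star\sqrt{\gamma/L}\,R\big).$$

The problem is fixed before the weights are chosen. The bounds therefore apply even to schemes that select their weights with full knowledge of the objectives.

Replacing each $F_i$ by $t^2F_i(\cdot/t)$ multiplies $\kappa$ by $t$ and $\Delta$ by $t^2$. Hence the restriction on the linear rate in (b) holds for every $\kappa>0$, with a correspondingly scaled initial gap.

For the next result, let $y_k=(u_k+z_k)/2$ and define the Moreau envelope
$$\widehat F(y)=\min_x\Big\{F(x)+\frac4\gamma\|x-y\|^2\Big\}.$$

**Theorem 2 (Algorithm A).** *Suppose Assumptions 1–3 hold. Let $\gamma>0$, $0<\theta\le\frac1{200}\min\{1,(\gamma L)^{-1/2}\}$ and $h=\theta\gamma/4$.*

*(a) If $F+\frac\rho2\|\cdot\|^2$ is convex for some $0\le\rho\le2/\gamma$, then*
$$\frac1R\sum_{k=0}^{R-1}\mathbb E\|\nabla\widehat F(y_k)\|^2\le\frac{10\Delta}{hR}+\frac{808\,\theta\sigma^2}{m\tau}.$$

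*(b) If $F$ is $\mu$-strongly convex and $\gamma\mu\le1$, then*
$$\mathbb EF(x_R)-F_{\inf}\le2\Delta e^{-h\mu R/8}+\frac{1200\,\theta\sigma^2}{\mu m\tau}.$$

For $\gamma\ge1/L$, the effective learning rate can be $h=\sqrt{\gamma/L}/800$. Assumption 4 is not needed.

Every smooth non-convex objective satisfies the hypothesis of (a) at $\gamma=2/L$, and then $\|\nabla F\|\le\frac54\|\nabla\widehat F\|$. With $K=\tau R$, tuning $\theta$ gives $O(\sqrt{L\Delta\sigma^2/(mK)}+L\Delta\tau/K)$. This special case recovers the known rate of delayed mini-batch SGD [22].

**Theorem 3 (Algorithm B).** *Suppose Assumptions 1 and 5 hold and gradients are exact. If*
$$\frac1{\sqrt{\gamma L}}\le\theta\le\min\Big\{\frac13,\frac1{\sqrt m},\frac1{\gamma\sqrt{\mu L}}\Big\},\qquad \tau\ge C\theta\sqrt{\gamma L}\,\log\frac L\mu,$$
*then the output $v$ after $R\ge1$ rounds satisfies*
$$F(v)-F_{\inf}\le C(L/\mu)^4\Delta\,e^{-c\theta\gamma\mu R}.$$

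Let $R^*(\varepsilon)$ be the least number of rounds in which some column-stochastic scheme guarantees error at most $\varepsilon\Delta$ on all exact-gradient problems satisfying Assumptions 1 and 5.

**Corollary 4.** *Let $m\ge2$, $4/L\le\gamma\le1/(100\mu)$, $\Lambda\le1/\sqrt{\mu L}$ and $0<\varepsilon\le\mu/L$. Then*
$$\frac{c}{\ell}\cdot\frac{\log(1/\varepsilon)}{\mu\Lambda}\le R^*(\varepsilon)\le C\log\frac L\mu\cdot\frac{\log(1/\varepsilon)}{\mu\Lambda}.$$
*If $\tau=1$ or $m\ge(\gamma L)^2$, then $R^*(\varepsilon)=\Theta\big(\mu^{-1}\sqrt{L/\gamma}\,\log(1/\varepsilon)\big)$.*

*Proof.* The lower bounds follow by taking the stronger part of Theorem 1.

For the upper bound, put $\theta=\Lambda/(C_1\gamma\log(L/\mu))$ with $C_1$ large. If $\theta<(\gamma L)^{-1/2}$, then Theorem 2(b), with its largest allowed parameter, already gives the claim. Otherwise $\Lambda>\sqrt{\gamma/L}$, so (1) gives $\Lambda\le\gamma/\sqrt m$. We also have $\Lambda\le\tau\sqrt{\gamma/L}$ and $\Lambda\le1/\sqrt{\mu L}$, so Theorem 3 applies.

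In the last two cases $\Lambda=\sqrt{\gamma/L}$, and Theorem 2(b) matches Theorem 1 without a logarithm. ∎

## 5. Conclusions

On strongly convex problems in the range of Corollary 4, redesigning the mixing matrix of [1] and raising its base learning rate gives the effective rate (1), up to logarithms. No column-stochastic scheme does better. With many workers, fixed weights and fully overlapped communication are optimal up to a constant.

Logarithmic gaps remain when $\tau>1$ and $m<(\gamma L)^2$. We do not claim that the noise terms or the weakly convex bound are tight. The constants are not optimized, and we report no experiments. The momentum variant of [1] uses negative weights and lies outside the lower bound.

## A. Proof of Theorem 1

Call a polynomial *stochastic* if its coefficients are nonnegative and sum to one.

**Lemma 1.** *Let $0<r<1\le M$ and $\vartheta=2(1-r)/\sqrt M$. If $p$ has nonnegative coefficients and degree at most $n$, then $p(1)\le e^{n\vartheta}\max_{[-M,r]}|p|$.*

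*Proof.* Let $A$ be the maximum. Since $|p(s)|\le p(|s|)$, we have $|p|\le A$ on
$$E=\{s\in\mathbb C:|s|\le r\}\cup[-M,-r].$$
The function
$$\psi(s)=1+\frac{2M(s-r)^2}{s(M+r)^2}$$
is an affine image of the Joukowski map $s/r+r/s$. It maps $\mathbb C\setminus E$ conformally onto $\mathbb C\setminus[-1,1]$. Thus $\Phi=\psi+\sqrt{\psi^2-1}$ maps $\mathbb C\setminus E$ onto the exterior of the unit disk, with a simple pole at infinity.

The maximum principle applied to $p/\Phi^n$ gives $p(1)\le A\Phi(1)^n$. Finally,
$$\log\Phi(1)=2\operatorname{arsinh}\frac{\sqrt M(1-r)}{M+r}\le\vartheta.\qquad∎$$

**Lemma 2.** *Let $\mathcal P$ be a nonempty compact convex set of real polynomials of bounded degree. Suppose each $p\in\mathcal P$ satisfies $\max_{h\in[\mu,L']}|p(1-\eta h)|\ge\epsilon$. Then there are a diagonal matrix $H$ with spectrum in $[\mu,L']$ and a vector $a$ with $\frac12a^\top Ha=\Delta$ such that, for every $p\in\mathcal P$, the point $x=p(I-\eta H)a$ satisfies $\frac12x^\top Hx\ge\epsilon^2\Delta$.*

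*Proof.* The integral $\int p(1-\eta h)^2\,d\nu(h)$ is convex in $p$ and linear in the probability measure $\nu$ on $[\mu,L']$. By the minimax theorem, one measure $\nu$ makes it at least $\epsilon^2$ for all $p\in\mathcal P$. Only finitely many moments of $\nu$ matter, so by Carathéodory's theorem we may take finitely many atoms $h_j$ with masses $\nu_j$. Set $H=\operatorname{diag}(h_j)$ and $a_j=\sqrt{2\Delta\nu_j/h_j}$. ∎

**Part (a).** Take $F_i(x)=\frac12x^\top Hx$ and $x_0=a$. By induction, every reachable point is $p(I-\gamma H)a$ for a stochastic polynomial of degree at most $\tau R$. Apply Lemma 1 with $r=1-\gamma\mu$ and $M=\gamma L-1\ge3\gamma L/4$, which gives $2\vartheta\le5\mu\sqrt{\gamma/L}$. Lemma 2 supplies $H$ and $a$.

**Part (b).** We add coordinates that record which worker took the latest step. They switch off a worker's useful gradient whenever its model relies too heavily on its own recent steps.

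*Step 1: The polynomial class.* Put
$$m'=\max\{m,3\},\quad \beta=\frac2{m'},\quad q=\frac{3m'}8,\quad M=\min\Big\{\frac{\gamma L}4,\frac{m'}3\Big\},\quad L'=\frac{M+1}{3\gamma}.$$
Then $M\ge1$, $q/M\ge9/8$, $\beta q=3/4$ and $\mu\le L'\le L/6$. Let $\mathcal P$ consist of the stochastic polynomials of degree at most $\tau R$ with $p(q)\le(4q)^R$.

Take $r=1-3\gamma\mu$, so that $\vartheta=6\gamma\mu/\sqrt M\le0.06\le\frac23\log(q/M)$. Let
$$n=\Big\lceil\frac{3R\log(16q)}{\log(q/M)}\Big\rceil.$$
For $p\in\mathcal P$ and $|s|\le M$, the terms of degree above $n$ contribute at most
$$(M/q)^n(4q)^R\le\tfrac14e^{-n\vartheta}.$$
The remaining terms sum to at least $3/4$ at $s=1$. Applying Lemma 1 to them gives $\max_{[-M,r]}|p|\ge\frac12e^{-n\vartheta}$. Lemma 2, with $\eta=3\gamma$, now yields $H$ and $a$ such that
$$\tfrac12x^\top Hx\ge\tfrac14\Delta e^{-2n\vartheta}\quad\text{for all }x=p(I-3\gamma H)a,\ p\in\mathcal P.\tag{4}$$

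Since $M\ge\min\{m,\gamma L\}/4$, we have $\vartheta\le12\mu\tau_\star\sqrt{\gamma/L}$. Also,
$$\frac{\log(16q)}{\log(q/M)}=1+\frac{\log(16M)}{\log(q/M)}\lesssim\ell,$$
where we use $q/M\ge6M$ when $m\ge(\gamma L)^2$. Thus $n\vartheta\lesssim\ell\mu\tau_\star\sqrt{\gamma/L}\,R$.

*Step 2: The switches.* Let $\Sigma\subset\mathbb R^m$ be the probability simplex and $\Sigma_i=\{t\in\Sigma:t_i\ge\beta\}$. We construct smooth functions $\chi_i:\mathbb R^m\to[0,2]$ with three properties:

- their average is $1$;
- they equal $1$ outside a compact set;
- $\chi_i$ vanishes within some distance $\delta_0>0$ of $\Sigma_i$.

A point of $\Sigma$ belongs to $j\le m/2$ of the sets $\Sigma_i$. Choose a ball around it that misses the other sets $\Sigma_i$. Assign to this ball the vector that is zero in those $j$ positions and $m/(m-j)$ elsewhere. Cover $\Sigma$ by finitely many such balls, assign the all-ones vector to $\mathbb R^m\setminus\Sigma$, and combine these vectors by a smooth partition of unity. The support of $\chi_i$ is then closed and disjoint from the compact set $\Sigma_i$, which gives $\delta_0$. The construction depends only on $m$.

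Put $\zeta_i=1-|\chi_i-1|$. Both $\chi_i$ and $2-\chi_i$ are nonnegative with bounded Hessians, so
$$\|\nabla\chi_i\|^2\le C_m\zeta_i\tag{5}$$
for a constant $C_m$ depending only on $m$.

*Step 3: The objectives.* Let $D=\sqrt{2\Delta/\mu}\ge\|a\|$ and $b=3D\sqrt{L'}$. Let $\operatorname{hub}(s)=s^2/2$ for $s\le b$, and $bs-b^2/2$ otherwise. Define
$$P(x)=\operatorname{hub}(\|H^{1/2}x\|),\qquad \Psi(x)=\mu(\|x-a\|-D)_+^2.$$

The function $P$ is convex and $L'$-smooth, and it equals $\frac12x^\top Hx$ when $\|x-a\|\le2D$. Its gradient is $Hx$ times a scalar in $[0,1]$, and has norm at most $G=3DL'$.

The function $\Psi$ is convex and $2\mu$-smooth, with $\nabla\Psi(x)=\xi(x)(x-a)$ and $0\le\xi\le2\mu$. When $\|x-a\|\ge2D$, we have $\xi\ge\mu$ and $\nabla^2\Psi\succeq\mu I$.

Put $A=2D+2G/\mu$. Choose a bounded $C^2$ function $\varphi$ with $0\le\varphi'\le1$, $|\varphi''|\le\mu/G^2$, and $\varphi(s)=s$ on $[0,G(A+D)]$. For $u\in\mathbb R^m$, write $t=\mathbf1/m+u/B$, where $B$ will be large. Define
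$$
\begin{aligned}
F(x,u)&=P(x)+\Psi(x)+\frac{\|u\|^2}{2\gamma},\\
F_i(x,u)&=F(x,u)-\frac B\gamma\Big\langle e_i-\frac{\mathbf1}m,u\Big\rangle+(\chi_i(t)-1)\varphi(P(x)).
\end{aligned}
$$
The $F_i$ average to $F$, which is $\mu$-strongly convex with minimum zero. We start at $(a,0)$, where $F=\Delta$.

Each $F_i$ has a Lipschitz gradient, so it suffices to bound its Hessian almost everywhere. The $x$-block is
$$(1+(\chi_i-1)\varphi')\nabla^2P+(\chi_i-1)\varphi''\nabla P\nabla P^\top+\nabla^2\Psi.$$
When $\|x-a\|\le2D$, the middle term vanishes and the first is at least $\mu\zeta_iI$. Elsewhere, the first term is positive semidefinite and the last two sum to at least $\mu\zeta_iI$. In both cases the block is at most $(2L'+3\mu)I\preceq\frac L2I$.

The $u$-block is $I/\gamma+O(B^{-2})$. By (5), the mixed block has norm at most $G\sqrt{C_m\zeta_i}/B$. Hence each $F_i$ is convex and $L$-smooth for large $B$. Increase $B$ further so that
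$$\gamma B^{-2}\sup|\varphi|\,\max_i\sup\|\nabla\chi_i\|<\delta_0.\tag{6}$$

These choices depend only on $m,L,\mu,\gamma,\Delta$. So does the bound
$$\|\nabla F_i-\nabla F\|\le G+B/\gamma+B^{-1}\sup|\varphi|\sup\|\nabla\chi_i\|,$$
which proves Assumption 4.

*Step 4: Reachable points.* Suppose $\|x-a\|\le A$. Then $P(x)\le G(A+D)$, so $\varphi'(P(x))=1$. A step of worker $i$ gives
$$x^+=\Big(1-\gamma\xi-\frac{\chi}3\Big)x+\gamma\xi a+\frac\chi3(I-3\gamma H)x,\qquad t^+=e_i-\gamma B^{-2}\varphi(P(x))\nabla\chi_i(t),\tag{7}$$
for some $0\le\chi\le\chi_i(t)$. Moreover,
$$\|x^+-a\|\le(1-\gamma\xi)\|x-a\|+2\gamma G\le A,$$
as one sees by treating $\|x-a\|\le2D$ and $\|x-a\|>2D$ separately. Thus (7) applies at every reachable point.

The weights in (7) are nonnegative. We can therefore attach to each stored vector a stochastic polynomial $p$, of degree at most $\tau R$, with $x=p(I-3\gamma H)a$. A step multiplies $p(q)$ by at most $q$. If $\chi_i(t)=0$, the step does not increase $p(q)$.

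By (6), every output of a step by worker $i$ has $t$ within $\delta_0$ of $e_i$. Consequently every stored vector has $t$ within $\delta_0$ of $\Sigma$.

Suppose all vectors at the start of a round satisfy $p(q)\le V$. We show by induction over the steps that all outputs in this round satisfy $p(q)\le4qV$. A point from which worker $i$ steps puts some total weight $\pi$ on its own outputs from this round, and weight $1-\pi$ on vectors from the start of the round.

- If $\pi\ge\beta$, then $t$ is within $\delta_0$ of $\Sigma_i$. Hence $\chi_i(t)=0$, and the bound is preserved.
- If $\pi<\beta$, the output satisfies $p(q)\le q(V+4\beta qV)=4qV$.

Every point reachable in $R$ rounds therefore has its polynomial in $\mathcal P$. Finally, $F\ge P\ge\min\{\frac12x^\top Hx,\ b^2/2\}$ and $b^2/2\ge\Delta$. Inequality (4) completes the proof. ∎

## B. Proof of Theorem 2

Normalize $F_{\inf}=0$. We may assume $\rho\le L$, and in part (b) we take $\rho=0$. Put
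$$\omega=2\theta,\qquad\lambda=\gamma/8,\qquad s=\omega^2\lambda.$$
Then $h=\omega\lambda$, $\omega\le1/100$, $sL\le1/80000$ and $\rho\le1/(4\lambda)$.

Let $g_k$ be the average of all stochastic gradients in round $k$, and let $\mathbb E_k$ condition on earlier rounds. Then $g_k$ has conditional mean $G_k=\nabla F(x_k)$ and variance at most $\bar\sigma^2=\sigma^2/(m\tau)$. Set $x_{-2}=x_{-1}=x_0$ and $g_{-2}=g_{-1}=0$.

From (2), we obtain $w_k=u_k-\frac\gamma2g_k$ and $u_k=x_k-\frac{\delta\gamma}2g_{k-1}$. It follows that
$$y_{k+1}=y_k-hg_k,\qquad x_{k+1}=(1-\omega)x_k+\omega y_k-10sg_{k-1}.$$
With $e_k=y_k-x_k$ and $d_k=x_k-x_{k-1}$, these give
$$e_{k+1}=(1-\omega)e_k-hg_k+10sg_{k-1},\qquad(1-\omega)d_k=\omega e_k+sg_{k-1}-10sg_{k-2}.\tag{8}$$
Write $D_k=\|G_k-G_{k-1}\|^2$ and $N_k=\|g_k-G_k\|^2$. We derive three inequalities.

**The envelope.** Let $\hat y_k$ attain the minimum defining $\widehat F(y_k)$, so that $\nabla\widehat F(y_k)=(y_k-\hat y_k)/\lambda$. Strong convexity of that minimization gives
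$$\Gamma_k:=F(x_k)+\frac{\|e_k\|^2}{2\lambda}-\widehat F(y_k)\ge\rho\|x_k-\hat y_k\|^2.$$
By weak convexity,
$$\langle G_k,x_k-\hat y_k\rangle\ge F(x_k)-F(\hat y_k)-\frac{\Gamma_k}2=\frac{\Gamma_k}2-\frac{\|e_k\|^2}{2\lambda}+\frac\lambda2\|\nabla\widehat F(y_k)\|^2.$$
Using $\hat y_k$ as a candidate in the definition of $\widehat F(y_{k+1})$ yields
$$\mathbb E_k\widehat F(y_{k+1})\le\widehat F(y_k)-\omega\langle e_k,G_k\rangle-\frac\omega2\Gamma_k-\frac h2\|\nabla\widehat F(y_k)\|^2+\frac\omega{2\lambda}\|e_k\|^2+\frac s2\mathbb E_k\|g_k\|^2.\tag{9}$$

**The lag.** Apply $\|a+b\|^2\le\|a\|^2/(1-\omega)+\|b\|^2/\omega$ to (8), with $b=10sg_{k-1}$. This gives
$$\frac{\mathbb E_k\|e_{k+1}\|^2}\lambda\le\frac{1-\omega}\lambda\|e_k\|^2-2\omega\langle e_k,G_k\rangle+\frac{3s}2\mathbb E_k\|g_k\|^2+s\|g_{k-1}\|^2.\tag{10}$$

**The objective.** The function $F+\frac\rho2\|\cdot\|^2$ is convex and $2L$-smooth. Therefore
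$$
\begin{aligned}
F(x_k)-F(x_{k-1})&\le\langle G_k,d_k\rangle+\frac\rho2\|d_k\|^2-\frac{\|G_k-G_{k-1}+\rho d_k\|^2}{4L}\\
&\le\langle G_k,d_k\rangle+\frac{3\rho}4\|d_k\|^2-\frac{D_k}{8L}.
\end{aligned}
$$
Multiply by $3(1-\omega)$ and substitute (8). The term containing $\rho$ is at most
$$\frac{2\omega^2}\lambda\|e_k\|^2+2\omega^2s\|g_{k-1}\|^2+200\omega^2s\|g_{k-2}\|^2.$$
For the inner products, use
$$2\langle G_k,g_{k-1}\rangle\le\|G_k\|^2+\|g_{k-1}\|^2,\qquad -2\langle G_k,g_{k-2}\rangle=\|G_k-g_{k-2}\|^2-\|G_k\|^2-\|g_{k-2}\|^2.$$
We obtain
$$
\begin{aligned}
3(1-\omega)[F(x_k)-F(x_{k-1})]\le{}&3\omega\langle e_k,G_k\rangle+\frac\omega{4\lambda}\|e_k\|^2-13s\|G_k\|^2\\
&+2s\|g_{k-1}\|^2+15s\|G_k-g_{k-2}\|^2-\frac{D_k}{3L}.
\end{aligned}\tag{11}
$$

**Combining the inequalities.** The terms $\langle e_k,G_k\rangle$ cancel in the sum of (9)–(11). We also have
$$\|g_{k-1}\|^2\le3(\|G_k\|^2+D_k+N_{k-1}),\qquad\|G_k-g_{k-2}\|^2\le3(D_k+D_{k-1}+N_{k-2}).$$
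The resulting coefficient of $\|G_k\|^2$ is $(2-13+9)s<0$. Define
$$
\begin{aligned}
M_k&=90D_{k-1}+90N_{k-2}+200N_{k-1},\\
V_k&=\widehat F(y_k)+\|e_k\|^2/\lambda+3(1-\omega)F(x_{k-1})+sM_k,\\
\mathcal D_k&=\tfrac\omega2\Gamma_k+\tfrac h2\|\nabla\widehat F(y_k)\|^2+\tfrac\omega{4\lambda}\|e_k\|^2.
\end{aligned}
$$
After adding $s\,\mathbb E_kM_{k+1}$, the coefficient of $D_k$ is $144s-1/(3L)\le0$. The older error terms total $s(45D_{k-1}+45N_{k-2}+99N_{k-1})\le sM_k/2$. Hence
$$\mathbb E_kV_{k+1}\le V_k-\mathcal D_k-\tfrac s2M_k+202s\bar\sigma^2.\tag{12}$$
Since $N_{-1}=N_{-2}=\|G_0\|^2\le2L\Delta$, we have $V_0\le5\Delta$. Summing (12) proves (a).

For (b), the envelope is $\mu/(1+\lambda\mu)$-strongly convex, so $\|\nabla\widehat F\|^2\ge\mu\widehat F$. Also, $h\mu\le\omega/8$ and $F(x_k)\le\Gamma_k+\widehat F(y_k)$. With $\nu=h\mu/8$, these imply
$$\mathcal D_k\ge\nu\big[\widehat F(y_k)+\|e_k\|^2/\lambda+3F(x_k)\big].$$
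Put $V'_k=V_k+3\nu F(x_{k-1})$. The coefficient of $F(x_{k-1})$ in $V'_k$ lies in $[2.9,3]$. Thus $V'_0\le5\Delta$, and (12) gives
$$\mathbb E_kV'_{k+1}\le(1-\nu)V'_k+202s\bar\sigma^2.$$
Iterating and using $F(x_R)\le V'_{R+1}/2.9$ proves (b). ∎

## C. Proof of Theorem 3

The hypotheses imply $9\le\gamma L\le L/\mu$. Put $n=1/\theta-1\ge2$ and $\epsilon=\theta^2/(1-\theta^2)\le1/8$.

Translate the minimizer to zero. Subtract from each $F_i$ its affine approximation at zero, and add $\gamma\nabla F_i(0)$ to $X_i,Y_i,Z_i,T_i$. Because $\sum_i\nabla F_i(0)=0$, this preserves $\bar X$, the solutions of (3), and the anchor recursions. We may therefore assume $F_i\ge F_i(0)=0$.

Work in $(\mathbb R^d)^m$ with inner product $\frac1m\sum_i\langle a_i,b_i\rangle$. Let $J$ be the averaging projection, and write $Y_\perp=Y-JY$. The function $f(x)=\frac1m\sum_iF_i(x_i)$ is convex and $L$-smooth.

For any state $(Y,Z,T)$, define the linear quantities
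$$a=(Z-Y)_\perp,\quad b=(T-Z)_\perp,\quad V=a+b,\quad U=T_\perp-\epsilon V,\quad x=JY+\epsilon V,$$
and the functions
$$
\begin{aligned}
Q&=\|U\|^2+(1-\epsilon)\|Z_\perp\|^2-\epsilon\|Y_\perp\|^2+\|a\|^2,\\
N&=f(x)+\frac1{2\gamma}\Big(\|JY\|^2+\|JZ\|^2+\frac\epsilon{1-\epsilon}Q\Big),\\
\mathcal D&=f(x)+\frac{\|U\|^2}{2L\gamma^2}.
\end{aligned}
$$
Since $Q\ge\|U\|^2+\frac58\|Z_\perp\|^2+\frac34\|a\|^2$, it is within absolute constants of $\|Y_\perp\|^2+\|Z_\perp\|^2+\|T_\perp\|^2$.

**One exact round.** For any quantity $v$, write $\partial v=n(v_{\rm new}-v_{\rm old})$. Unmarked quantities are new values. We have
$$\partial Y=Z-Y,\qquad\partial Z=T-Z,\qquad\langle v,\partial v\rangle=\tfrac12\partial\|v\|^2+\tfrac1{2n}\|\partial v\|^2.\tag{13}$$

Suppose (3) is solved exactly. Since $Y=(1-\theta^2)X+\theta^2T$, its solution is $JX+\theta^2(T-X)=JY+\epsilon V=x$. Thus $g=\nabla f(x)$ satisfies
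$$\gamma Jg=-J(T-Y),\qquad\gamma g_\perp=-U.$$
Convexity and smoothness give $\langle g,x\rangle\ge f(x)+\|g\|^2/(2L)\ge\mathcal D$ and $\langle g,\partial x\rangle\ge\partial f(x)$. Therefore
$$\gamma\big(\mathcal D+\partial f(x)\big)\le-\langle J(T-Y),JZ\rangle-\epsilon\langle U,V+\partial V\rangle.\tag{14}$$

For the first inner product, (13) gives
$$\langle J(T-Y),JZ\rangle=\langle\partial JZ,JZ\rangle+\langle\partial JY,JY\rangle+\|\partial JY\|^2\ge\tfrac12\partial\big(\|JY\|^2+\|JZ\|^2\big).$$

For the second, put $P=(1-\epsilon)b-\epsilon a$. Then $U=Z_\perp+P$ and $(1-\epsilon)(V+\partial V)=\partial U+P$. Hence
$$(1-\epsilon)\langle U,V+\partial V\rangle=\langle U,\partial U\rangle+(1-\epsilon)\langle Z_\perp,\partial Z_\perp\rangle-\epsilon\langle Y_\perp,\partial Y_\perp\rangle-\epsilon\|a\|^2+\|P\|^2.$$
Use (13) and $\|P\|^2\ge(1-3\epsilon)\|b\|^2-\epsilon\|a\|^2$. The right side is then at least
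$$\tfrac12\partial\big(Q-\|a\|^2\big)+(1-3\epsilon)\|b\|^2-3\epsilon\|a\|^2.$$
Since $\partial a=b-a$, we have $\partial\|a\|^2\le2\langle a,b-a\rangle\le\|b\|^2-\|a\|^2$. As $3\epsilon\le1/2$, the last display is at least $\frac12\partial Q$. Substituting into (14) proves
$$N_{\rm new}+\mathcal D_{\rm new}/n\le N_{\rm old}.\tag{15}$$

**Inexact local solutions.** Each $\phi_i$ is $\frac89$-strongly convex and $(1+\theta^2\gamma L)$-smooth, and $\theta^2\gamma L\ge1$. By Theorem 2(b), the computed solution is within $\varsigma\|JX-x\|$ of the exact solution $x$, where
$$\varsigma^2\le C\gamma L\exp\Big(-\frac{c(\tau-1)}{\theta\sqrt{\gamma L}}\Big).$$
The definition of $N$ and (15) give $\|JX\|^2+\|x\|^2\lesssim\gamma N_{\rm old}$. Each $\mathsf T_i$ is $\gamma L$-Lipschitz. The computed new state therefore differs from the exact one by at most $C\gamma L\varsigma\sqrt{\gamma N_{\rm old}}$.

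The function $N+\mathcal D/n$ is nonnegative and $CL$-smooth in the state, so its square root is $C\sqrt L$-Lipschitz. The computed states thus satisfy
$$N_k+\mathcal D_k/n\le\big(1+C(\gamma L)^{3/2}\varsigma\big)^2N_{k-1}\le(1+1/S)N_{k-1}.$$
The last inequality uses $S\lesssim L/\mu$ and the assumption on $\tau$, whose constant is chosen after $C_0$. Over one epoch, it follows that
$$\max_{k\le S}N_k\le eN_0,\qquad\sum_{k=1}^S\mathcal D_k\le enN_0.\tag{16}$$

**Averaging an epoch.** Let a tilde denote a quantity evaluated at the averaged state. Put $\nu=n/S\le\gamma\mu/C_0$. Convexity of $\mathcal D$ and (16) give
$$f(\tilde x)+\frac{\|\tilde U\|^2}{L\gamma^2}\lesssim\nu N_0.$$
Summing (13) gives $\tilde Z-\tilde Y=\nu(Y_S-Y_0)$ and $\tilde T-\tilde Z=\nu(Z_S-Z_0)$. By (16),
$$\|J(\tilde Z-\tilde Y)\|^2+\epsilon\|\tilde a\|^2+\epsilon\|\tilde b\|^2\lesssim\nu^2\gamma N_0.$$

The identity $Z_\perp=U-P$ holds for every state, so $Q\lesssim\|U\|^2+\|a\|^2+\|b\|^2$. Hence
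$$\epsilon\tilde Q/\gamma\lesssim(\nu\epsilon\gamma L+\nu^2)N_0.$$
Strong convexity of $F$, together with smoothness and nonnegativity of $f$, gives
$$\frac\mu2\|J\tilde Y\|^2\le f(J\tilde x)\le2f(\tilde x)+L\epsilon^2\|\tilde V\|^2\lesssim\nu(1+\nu\epsilon\gamma L)N_0.$$
Finally, $\epsilon\gamma L\le9/(8\gamma\mu)$ by the assumption on $\theta$. Combining these bounds yields $\tilde N\le CN_0/C_0$, with $C$ independent of $C_0$. For large $C_0$, every epoch therefore halves $N$.

Initially we may take $Y=Z=T$, with $\|T\|\le\gamma L\|x_0\|$. Thus $N\lesssim L\|T\|^2\lesssim(L/\mu)^3\Delta$. The output satisfies $F(v)\le\frac L2\|JY\|^2\le\gamma LN$. After $R$ rounds, $\lfloor(R-1)/S\rfloor$ epochs have finished, which proves the theorem. ∎
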